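# Unbiased Posterior Means at the Cost of Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of computing the mean of a smooth, strongly log-concave posterior with $N$ data terms in high dimension $d\le N$. An unbiased multilevel estimator built on kinetic Langevin dynamics matches the accuracy of $n$ independent posterior draws, in every direction, with $\tilde O(N+dn/N)$ single-term gradient evaluations. After a polylogarithmic number of passes through the data, the price of an effective sample therefore has no polynomial dependence on the dimension or the dataset size. We prove that no estimator, biased or not, achieves a better rate. We also prove that producing the $n$ draws themselves requires $\tilde\Omega(dn/\sqrt N)$ evaluations when $d\le N\ll d^2$. Estimating posterior means is thus polynomially cheaper than sampling, whichever sampler is used. A variant of the estimator handles Lipschitz functions of low-dimensional marginals at cost $\tilde O(N+n)$.

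## 1. Introduction

Most of what is reported from a Bayesian analysis consists of posterior expectations. They are usually computed by drawing from the posterior and averaging, so their cost is that of a draw multiplied by the required effective sample size. In large models each draw is expensive, because the sampler must be accurate in all coordinates at once.

The posterior mode is much easier to obtain. For a well-conditioned model, gradient descent finds it in logarithmically many passes through the data, in any dimension. We ask how accurately the posterior mean can be computed for a comparable price, and whether sampling is the right way to compute it.

### 1.1 Posterior means without posterior draws

Chada, Leimkuhler, Paulin and Whalley [5] introduced UBUBU, which removes the bias of kinetic Langevin integrators through a telescoping sum over stepsizes and burn-in lengths. Their stochastic gradient bound amounts to $O(d^2)$ single-term gradients per effective sample, independently of $N$. Their experiments show no dependence on $d$, but their dimension-free bounds cover only product targets with exact gradients.

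Earlier multilevel stochastic gradient methods [11, 12] recover the Monte Carlo rate. They bound the variance of each correction by the squared distance between coupled paths, which is proportional to $d$. Strathmann, Sejdinovic and Girolami [21] telescope over nested subsets of the data, redrawn for each replicate.

Subsampling is also used within exact samplers [4, 8]. At fixed condition number and $d\le N$, one accurate draw costs $\tilde O(N)$ evaluations [6, 13]. With full gradients and condition number two, a draw of constant accuracy needs $d^{o(1)}$ evaluations [16], and polylogarithmically many do not suffice [22]. When $N\asymp d$, each of these upper bounds spends about a full pass through the data, or more, on every effective sample.

### 1.2 Proposed methodology

We keep the integrator and the telescoping sum of [5], but **shuffle the data only once**. Level $l$ has stepsize $2^{-l}$ and cycles through the first $\min(2^l,N)$ terms of the shuffled list. All replicates use the same list.

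The motivation is as follows. A chain that sees $b$ terms can be displaced by about $\sqrt{d/b}$ posterior standard deviations. If the terms are redrawn, this displacement contributes to the variance. If they are fixed, its mean cancels in the telescoping sum. The remaining fluctuations are controlled by Hessians in operator norm, so they carry no factor of $d$ beyond $d/N$. At the finest levels, the leading bias vanishes exactly because every term is visited periodically.

Several ingredients are borrowed. Randomized truncation follows [19], and the gradient control variate follows [3]. Bounding the variance of a correction instead of its second moment was exploited in [1] and in the product case of [5]. Antithetic chains appear in [18], and [9] analyses them with the Gaussian Poincaré inequality. Shuffling once is familiar in optimization [15], and sweeps without replacement were combined with UBU in [17].

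### 1.3 Our contributions

1. We give an unbiased estimator whose cost for $n$ effective samples is $\tilde O(N+dn/N)$ when $d\le N$ (Theorem 3.1). It needs no Hessians and no Gaussian approximation.
2. For non-smooth functions of a few projections, the class treated for product targets in [5], we obtain cost $\tilde O(N+n)$ without product structure (Theorem 3.4).
3. We prove a lower bound matching Theorem 3.1 for all randomized algorithms (Theorem 4.1).
4. We show that an independent draw costs a factor $\tilde\Omega(\sqrt N)$ more than an effective sample for the mean (Theorem 4.2).

| Method | Evaluations per draw or effective sample | Reference |
|---|---|---|
| UBUBU with stochastic gradients | $d^2$ | [5] |
| Proximal sampler with stochastic gradients | $\sqrt d+d^2/N$ | [6] |
| Any sampler | at least $d/\sqrt N$ | this work |
| Fixed-order estimator | $d/N$ | this work |
| Any estimator of the mean | at least $d/N$ | this work |

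*Table 1. Costs for $d\le N\ll d^2$, omitting logarithms and one-off costs. The first row holds under the assumptions of [5]. The second is indicative: it inserts the typical noise level of second-order control variates into the bound of [6].*

### 1.4 Organization

Section 2 describes the model and the integrator. Section 3 defines the estimators and states their guarantees, and Section 4 states the lower bounds. All proofs are in the Appendix.

## 2. Background & preliminary material

### 2.1 Finite-sum posteriors

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U=\sum_{i=1}^NU_i$ and the prior is shared among the terms. Matrices and tensors carry the operator norm.

**Assumption 2.1.** Each $U_i$ is twice differentiable, the minimizer of $U$ lies in the unit ball, and for all $x,y$,
$$\|\nabla^2U_i(x)\|\le M,\qquad \|\nabla^2U_i(x)-\nabla^2U_i(y)\|\le M_1\|x-y\|,\qquad \nabla^2U(x)\succeq NmI .$$

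**Assumption 2.2.** The test function $f$ and its gradient are 1-Lipschitz.

The individual terms need not be convex. Throughout, $c,C>0$ depend only on $m,M,M_1$. An *evaluation* returns $\nabla U_i(x)$ for one $i$ and one $x$. For a unit vector $w$, the posterior variance of $\langle w,x\rangle$ lies between $1/(NM)$ and $1/(Nm)$. A mean squared error of $1/(NMn)$ is therefore worth at least $n$ independent draws.

We work in rescaled coordinates. By adding zero terms and halving $m$, we may assume that $N$ is a power of two and that $\alpha=m/M\le1/2$. Gradient descent finds $x_\star$ with $\|\nabla U(x_\star)\|\le\sqrt{NM}$ in $CN\log(2N)$ evaluations. Set
$$u_i(y)=NU_i\Big(x_\star+\frac y{\sqrt{NM}}\Big)-\frac{\langle N\nabla U_i(x_\star)-\nabla U(x_\star),y\rangle}{\sqrt{NM}},\qquad u=\frac1N\sum_iu_i .$$
The posterior of $y$ is proportional to $e^{-u}$, and we still call it $\pi$. A gradient of $u_i$ costs two evaluations. We replace $f$ by $\sqrt{NM}\,[f(x_\star+y/\sqrt{NM})-f(x_\star)]$, so that the target variance becomes $1/n$. With $\beta=CN^{-1/2}$,
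$$\begin{gathered}\|\nabla u_i(0)\|\le1,\quad\|\nabla^2u_i\|\le1,\quad\nabla^2u\succeq\alpha I,\quad f(0)=0,\quad\|\nabla f\|\le1,\\ \nabla^2u_i\text{ and }\nabla f\text{ are }\beta\text{-Lipschitz}.\end{gathered}\tag{2.1}$$

### 2.2 Splitting methods

The kinetic Langevin dynamics
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla u(X_t)\,dt+2\,dW_t\tag{2.2}$$
preserves $\pi\otimes\mathcal N(0,I)$. The UBU scheme [5, 20] with stepsize $h$ solves the force-free equation exactly and applies a velocity kick at each time $t_k=(k+\frac12)h$. Let $\nu=h\sum_k\delta_{t_k}$. If the kick at time $t$ uses the term $i(t)$, the scheme is the exact solution of
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla u_{i(t)}(X_t)\,\nu(dt)+2\,dW_t .\tag{2.3}$$

## 3. Unbiased multilevel Monte Carlo with a fixed data order

### 3.1 Smooth test functions

Draw one uniform permutation $\sigma$ of $\{1,\dots,N\}$. For sufficiently large constants $K_1,K_2$, define
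$$h_l=2^{-l},\qquad b_l=\min(2^l,N),\qquad\lambda_l=l+\log_2(4Nd),\qquad T_l=4\lceil K_1\lambda_l\rceil .$$
Let $l_0$ be the least integer with $2^{l_0}\ge(1+d/N)\lambda_0^{K_2}$.

For $l\ge l_0$, let $Z^l=(X^l,V^l)$ solve (2.3) on $[-T_l,0]$ with stepsize $h_l$, initial state $0$ and
$$i(t_k)=\sigma\big(1+(k\bmod b_l)\big).$$
Write $\nu_l$ for its kick measure, and put
$$P_l(W)=\int_{[-1,0]}f(X^l_t)\,\nu_l(dt),\qquad\bar P_l=\frac{P_l(W)+P_l(-W)}2,\qquad D_l=\bar P_l-\bar P_{l-1},$$
with $\bar P_{l_0-1}=0$. Both levels in $D_l$ use the same Brownian path.

Choose a budget $Q=2^L\ge\max(2^{l_0},\,N+N^{2/3}d^{1/3})$. Let $n_l=2^{L-l}$ for $l\le L$. For $l>L$, let the $n_l$ be independent Bernoulli variables with means $2^{-3(l-L)/2}$. The estimator is
$$S(f)=\sum_{l\ge l_0}\frac1{\mathbb En_l}\sum_{r=1}^{n_l}D_l^{(r)},\tag{3.1}$$
where the copies $D_l^{(r)}$ have independent Brownian paths and **share the permutation $\sigma$**. The sum is almost surely finite. It integrates $f$ against a signed measure that does not depend on $f$, so one run serves all test functions.

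**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $n\ge1$. There is a choice of $Q$ for which the expected number of evaluations, including the search for $x_\star$, is at most*
$$C\Big(N+N^{2/3}d^{1/3}+\frac dN\,n\Big)\log^C(4Ndn),$$
*and, in the original coordinates, every $f$ satisfying Assumption 2.2 has*
$$\mathbb ES(f)=\pi(f),\qquad\operatorname{Var}S(f)\le\frac1{NMn}.$$

*Proof.* See Appendix D.

**Remark 3.2.** For $d\le N$ the middle term is at most $N$. Polylogarithmically many passes through the data then give $N^2/d$ effective samples for each coordinate of the posterior mean. The additional arithmetic is $O(d)$ per evaluation.

**Remark 3.3.** Our assumptions and those of [5] are not nested. We use the ordinary operator norm for third derivatives, whereas [5] uses a stronger tensor norm. We impose the bound on each term, whereas [5] imposes it only on the sum and allows all Lipschitz test functions. As in [5], the per-term constants are treated as fixed. In regression with one scalar observation per term, $M/m$ can itself grow with $d$.

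### 3.2 Low-dimensional marginals

Recentring each level removes the need for a smooth test function, at the price of a small bias.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds, and let $n\ge1$. With at most*
$$C\big(N+N^{2/3}d^{1/3}+(1+d/N)\,n\big)\log^C(4Ndn)$$
*expected evaluations, one can compute a signed measure $\tilde S$ with the following property. If $f(x)=g(\langle w_1,x\rangle,\dots,\langle w_r,x\rangle)$, where $g$ is 1-Lipschitz and the $w_j$ are unit vectors, then*
$$\mathbb E\big(\tilde S(f)-\pi(f)\big)^2\le\frac r{NMn}.$$

*Proof.* See Appendix D.

## 4. Lower bounds

In this section $(m,M,M_1)=(\frac12,2,1)$, and a potential is *admissible* if it satisfies Assumption 2.1. Algorithms may be randomized and adaptive, and may compute without restriction between evaluations. Each evaluation also returns $U_i(x)$. The *cost* of an algorithm is its largest expected number of evaluations over admissible potentials.

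**Theorem 4.1.** *Consider an estimator of $\pi(x_1)$ with cost at most $Q$, where $Q\ge1$.*

*(i) If $Q\le N/16$, its worst-case mean squared error is at least $1/2$.*

*(ii) If $C\log^2(2NQ)\le d\le N$, its worst-case mean squared error is at least $c\,d/(N^2Q\log^7(2Q))$.*

*Proof.* See Appendix E.

Together with Theorem 3.1, this shows that the cost of $n$ effective samples is
$$\tilde\Theta\Big(N+\frac dN\,n\Big)\qquad\text{whenever }C\log^2(2Nn)\le d\le N.$$
In particular, unbiasedness costs at most a polylogarithmic factor.

**Theorem 4.2.** *Let $\ell=\log(4Nn)$, and suppose that $C\ell^4\sqrt N\le d\le N$. Suppose that, for every admissible potential, an algorithm returns $n$ points whose joint law is within total variation distance $1/4$ of $\pi^{\otimes n}$. Then its cost is at least*
$$\frac c{\ell^4}\cdot\frac d{\sqrt N}\,n .$$

*Proof.* See Appendix E.

**Remark 4.3.** Work may be shared between draws, so the bound covers any subsampling Markov process thinned to near independence. When $N=d$, a budget of $\tilde O(d)$ evaluations gives $d$ effective samples for every posterior mean, but at most $\tilde O(\sqrt d)$ independent draws.

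## 5. Conclusion

For well-conditioned smooth models with $d\le N$, the posterior mean can be computed without bias, to the accuracy of $N^2/d$ independent draws, for essentially the cost of finding the mode. This rate is optimal up to logarithms, and averaging independent draws cannot reach it when $N\ll d^2$.

We have not optimized the logarithms or the dependence on $M/m$, and we have not tested the estimator numerically. The optimal rate for $d\gg N$ is not determined here.

## Appendix A. Outline of results and notation

Appendix B shows that each level tracks the diffusion. Appendix C bounds the variance and the bias given $\sigma$. Appendix D proves the upper bounds, and Appendix E proves the lower bounds.

Put
$$\Lambda=\sqrt{d/N},\qquad\delta_l=h_l\sqrt{b_l}.$$
Then $\beta\sqrt d\le C\Lambda$, $h_l\le\delta_l\le2^{-l/2}$ and $\delta_{l-1}\le2\delta_l$. When a level is fixed we drop its index, and $a\lesssim b$ means $a\le C\lambda^Cb$.

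The constant $K_2$ is chosen last. Since $(1+\Lambda)\delta_l\le2\lambda_0^{-K_2/2}2^{-(l-l_0)/2}$, a large $K_2$ makes any given bound of the form $C\lambda_l^C(1+\Lambda)\delta_l$ smaller than a prescribed constant, for all $l\ge l_0$. We use this finitely many times, always with constants that do not depend on $K_2$.

For a vector- or matrix-valued measure $\mathsf A$ on a time interval, define
$$\|\mathsf A\|_*=\sup\{\|\mathsf A(J)\|:J\text{ a subinterval of length at most }1\}.$$
For example, $\|\nu-dt\|_*\le h$. If a path $a$ is bounded by $R$ and $R$-Lipschitz, integration by parts gives
$$\|\mathsf Aa\|_*\le2R\|\mathsf A\|_*,\tag{A.1}$$
and the same holds for multiplication on the left. If $a$ is only bounded by $R$, then $\|a\nu\|_*\le2R$.

## Appendix B. Convergence results

Consider the linear system for $z=(x,v)$ with *coefficient* $\mathsf H$ and *forcing* $\mathsf e$:
$$dx=v\,dt,\qquad dv=-2v\,dt-\mathsf H(dt)\,x+\mathsf e(dt).\tag{B.1}$$
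Call $\mathsf H$ *stable* if $\mathsf H=H_t\,dt+\mathsf A$ with $\alpha I\preceq H_t\preceq I$ and $\|\mathsf A\|_*\le c_0$, for a sufficiently small constant $c_0$.

**Lemma B.1.** *If $\mathsf H$ is stable and $s\le t$, then $\|z_t\|\le C\big(e^{-c(t-s)}\|z_s\|+\|\mathsf e\|_*\big)$.*

*Proof.* First let $\mathsf A=\mathsf e=0$. As in [7], put $y=x+v$, so that $\dot x=y-x$ and $\dot y=-y+(I-H_t)x$. With $\rho=\sqrt{1-\alpha}$ and $\mathcal E=\rho^2\|x\|^2+\|y\|^2$,
$$\dot{\mathcal E}\le-2\mathcal E+4\rho^2\|x\|\|y\|\le-2(1-\rho)\mathcal E .$$
The propagator $\Phi(t,r)$ therefore satisfies $\|\Phi\|+\|\partial_r\Phi\|\le Ce^{-2c(t-r)}$.

In general, treat $\mathsf e-\mathsf Ax$ as the forcing. Apply variation of constants and (A.1) on the intervals $J_k=(t-k-1,t-k]\cap(s,t]$. Since $\dot x=v$,
$$\|z_t\|\le Ce^{-2c(t-s)}\|z_s\|+C\|\mathsf e\|_*+C\|\mathsf A\|_*\sum_{k\ge0}e^{-2ck}\sup_{J_k}\|z\|.$$
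Let $\omega(t)=e^{-c(t-s)}\|z_s\|+\|\mathsf e\|_*$. On $J_k$ we have $\omega\le e^{c(k+1)}\omega(t)$. Hence $\sup(\|z\|/\omega)\le C+Cc_0\sup(\|z\|/\omega)$, and the last term can be absorbed. ∎

The lemma also allows $dW$ in the forcing, with integrals defined by parts. It applies to the difference of two solutions of (2.2) with the same noise. Letting the starting time tend to $-\infty$ therefore gives a stationary solution $Z=(X,V)$. This solution is a function of $W$ alone, and $X_t\sim\pi$. We fix $K_1\ge1$ so that $e^{-cT_l/4}\le2^{-\lambda_l}$.

Let $\psi_1,\dots,\psi_N$ be paths on $[-T,0]$ with values in $\mathbb R^d$ or in the symmetric $d\times d$ matrices, and let $\bar\psi$ be their average. Define
$$\Delta[\psi](dt)=\psi_{i(t)}(t)\,\nu(dt)-\bar\psi(t)\,dt .$$

**Lemma B.2.** *Suppose that the $\psi_i$ are deterministic, bounded by $R$ and $R$-Lipschitz. For every constant $A$, we have $\|\Delta[\psi]\|_*\le C_A\lambda\delta R$ with probability at least $1-e^{-A\lambda}$.*

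*Proof.* By (A.1), $\|\bar\psi\,(\nu-dt)\|_*\le2hR$. It remains to bound $\int_J\tilde\psi_{i(t)}(t)\,\nu(dt)$, where $\tilde\psi_i=\psi_i-\bar\psi$.

For $j\le b$, let $\nu^j$ be the restriction of $\nu$ to the kicks that use position $j$ of the list. Then $\|\nu^j-dt/b\|_*\le h$. Put $B_{ji}=\int_J\tilde\psi_i\,d\nu^j$ for $j\le b$, and $B_{ji}=0$ otherwise. The integral equals $\sum_jB_{j\sigma(j)}$, and (A.1) gives
$$\Big\|B_{ji}-\frac1b\int_J\tilde\psi_i\,dt\Big\|\le4hR\qquad(j\le b).$$
If $b=1/h$, this yields $\|B_{ji}\|\le6hR$. Otherwise $b=N$, and we subtract $N^{-1}\int_J\tilde\psi_i\,dt$ from $B_{ji}$. This leaves the sum unchanged, because $\sum_i\tilde\psi_i=0$. In both cases the array sums to zero, has at most $b$ nonzero rows, and has entries of norm at most $r=6hR$.

For such an array of symmetric $d'\times d'$ matrices, the combinatorial Bernstein inequality [14, Corollary 10.3] states that
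$$\mathbb P\Big(\Big\|\sum_jB_{j\sigma(j)}\Big\|\ge t\Big)\le2d'\exp\Big(-\frac{t^2}{12s^2+4\sqrt2\,rt}\Big),\qquad s^2=\frac1N\Big\|\sum_{j,i}B_{ji}^2\Big\|.$$
Here $s^2\le br^2$, and vectors are covered by symmetric dilation. Take $t=C_A\lambda\sqrt b\,r$. The integral depends only on the set of kicks in $J$, so a union bound over at most $(2^lT+1)^2$ sets completes the proof. ∎

Write
$$\mathcal I=[-T/2,0],\qquad H_t=\nabla^2u(X_t),\qquad\mathsf H^l(dt)=\nabla^2u_{i(t)}(X^l_t)\,\nu(dt).$$

**Proposition B.3.** *Fix a constant $A$. For $K_2$ large enough and every $l\ge l_0$, there is an event $\Omega_l$ of probability at least $1-e^{-A\lambda}$ on which $\mathsf H^l$ is stable on $[-T,0]$ and*
$$\sup_{\mathcal I}\|Z\|\lesssim\sqrt d,\qquad\sup_{\mathcal I}\|Z^l-Z\|\lesssim\delta\sqrt d,\tag{B.2}$$
$$\begin{gathered}\|\Delta[\nabla u_\cdot(X)]\|_*\lesssim\delta\sqrt d,\qquad\|\Delta[\nabla^2u_\cdot(0)]\|_*\lesssim\delta,\\ \|\Delta[\nabla^2u_\cdot(X)-\nabla^2u_\cdot(0)]\|_*\lesssim\Lambda\delta.\end{gathered}\tag{B.3}$$

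*Proof.* Let $Z^\circ$ solve (2.2) from $0$ at time $-T$. By concentration for Brownian motion and for strongly log-concave measures, $\|dW\|_*+\|Z_{-T}\|\lesssim\sqrt d$ with the required probability. Write $\nabla u(x)=\nabla u(0)+\big(\int_0^1\nabla^2u(sx)\,ds\big)x$. Lemma B.1 then gives $\|Z\|+\|Z^\circ\|\lesssim\sqrt d$ on $[-T,0]$.

Both paths are independent of $\sigma$. Conditionally on $W$, Lemma B.2 and (2.1) give (B.3), as well as its analogue for $X^\circ$.

By Taylor's formula, $\xi=Z^l-Z^\circ$ solves (B.1) from $0$ with coefficient and forcing
$$\nabla^2u(X^\circ_t)\,dt+\Delta[\nabla^2u_\cdot(X^\circ)],\qquad-\Delta[\nabla u_\cdot(X^\circ)]+r_t\,\nu(dt).$$
Here $\|r_t\|\le\beta\|\xi^x_t\|^2$, where $\xi^x$ is the position component. The coefficient is stable by the choice of $K_2$. Hence, for some $0<\epsilon\lesssim\delta\sqrt d$,
$$\sup_{s\le t}\|\xi_s\|\le\epsilon+C\beta\sup_{s\le t}\|\xi^x_s\|^2 .$$
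Since $\beta\epsilon\lesssim\Lambda\delta$, we may assume that $4C\beta\epsilon<1$. The continuous function $\|\xi^x\|$ then never reaches $2\epsilon$, and so $\sup\|\xi\|\le2\epsilon$.

It follows that $\|\mathsf H^l-\nabla^2u(X^\circ_t)\,dt\|_*\lesssim(1+\Lambda)\delta$, which proves stability. Finally, $\|Z^\circ-Z\|\le Ce^{-cT/2}\|Z_{-T}\|\lesssim\delta\sqrt d$ on $\mathcal I$. ∎

**The complement of $\Omega_l$.** Each kick map is $(1+h)$-Lipschitz. Thus all linearized solutions used below are bounded by $e^{CT}$, and the suprema of $\|Z^l\|$ and $\|Z\|$ on $[-T,0]$ have fourth moments at most $e^{CT}$. By the Cauchy–Schwarz inequality, we can fix $A$ so that $\Omega_l^c$ contributes at most $4^{-\lambda}$ to each $L^2$ norm below. This is smaller than every bound we claim, so it suffices to argue on $\Omega_l$. In particular, $X^l_0\to X_0$ in $L^2$.

## Appendix C. Variance and bias bounds

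### C.1 Variance bound of $D_l$

Set $X^{l_0-1}=0$.

**Proposition C.1.** *For $l>l_0$ and every unit vector $w$,*
$$\mathbb E\operatorname{Var}(D_l\mid\sigma)\lesssim\Lambda^2\delta_l^2,\qquad\mathbb E\operatorname{Var}\big(\langle w,X^l_0-X^{l-1}_0\rangle\mid\sigma\big)\lesssim(1+\Lambda)^2\delta_l^2 .$$
*For $l=l_0$, both bounds hold with $2^{-l_0}$ in place of $\delta_l^2$.*

*Proof.* Given $\sigma$, these variables are Lipschitz $C^1$ functions of finitely many Wiener integrals. For such a function $F$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}F\le\mathbb E\int\|\partial_sF\|^2\,ds,$$
where $\partial_s$ is the Malliavin derivative. We show that $\partial_sP_l$ is close to the sum of a term independent of $l$ and a term independent of $W$.

*Step 1: four linear responses.* Fix $s\in\mathcal I$ and a unit vector $e$. Put $\hat H=\nabla^2u(0)$, $\hat{\mathsf A}=\Delta[\nabla^2u_\cdot(0)]$ and $\mathsf A=\mathsf H^l-H_t\,dt$. Let $z^l,z,\hat z^l,\hat z$ be the unforced solutions of (B.1) that start from $(0,e)$ at time $s$ and vanish earlier, with respective coefficients
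$$H_t\,dt+\mathsf A,\qquad H_t\,dt,\qquad\hat H\,dt+\hat{\mathsf A},\qquad\hat H\,dt .$$
By (2.1), (B.2) and (B.3), on $\mathcal I$ we have
$$\|\hat{\mathsf A}\|_*\lesssim\delta,\qquad\|\mathsf A-\hat{\mathsf A}\|_*\lesssim\Lambda\delta,\qquad\|H_t-\hat H\|\lesssim\Lambda.\tag{C.1}$$
All four coefficients are stable, so all four solutions are bounded by $C$. By Lemma B.1 and (A.1), two of them differ by at most $C$ times the $\|\cdot\|_*$-distance between their coefficients. Hence, uniformly in time,
$$\|z^l-z\|\lesssim(1+\Lambda)\delta,\qquad\|\hat z^l-\hat z\|\lesssim\delta,\qquad\|z^l-\hat z^l\|+\|z-\hat z\|\lesssim\Lambda.\tag{C.2}$$
The double difference $(z^l-z)-(\hat z^l-\hat z)$ solves (B.1) from $0$, with coefficient $H_t\,dt$ and forcing
$$-(\mathsf A-\hat{\mathsf A})x^l-\hat{\mathsf A}(x^l-\hat x^l)-(H_t-\hat H)(\hat x^l-\hat x)\,dt .$$
By (A.1), (C.1) and (C.2), each of these terms has norm $\lesssim\Lambda\delta$. Therefore
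$$\|(z^l-z)-(\hat z^l-\hat z)\|\lesssim\Lambda\delta.\tag{C.3}$$

*Step 2: the derivative of $P_l$.* With integrals over $[-1,0]$, the chain rule gives $\langle\partial_sP_l,e\rangle=2\int\langle\nabla f(X^l),x^l\rangle\,d\nu$. Define
$$\langle\Gamma_s,e\rangle=2\int\langle\nabla f(X),x\rangle\,dt,\qquad\langle\hat\Gamma_s,e\rangle=2\int\langle\nabla f(0),\hat x^l\rangle\,d\nu-2\int\langle\nabla f(0),\hat x\rangle\,dt .$$
We use the first definition for all $s<0$, and set $\hat\Gamma_s=0$ outside $\mathcal I$. Then $\Gamma$ depends on neither $l$ nor $\sigma$, and $\hat\Gamma$ does not depend on $W$. For $s\in\mathcal I$,
$$\begin{aligned}\tfrac12\langle\partial_sP_l-\Gamma_s-\hat\Gamma_s,e\rangle={}&\int\langle\nabla f(X^l)-\nabla f(X),x^l\rangle\,d\nu\\&+\int\big[\langle\nabla f(X),x^l-x\rangle-\langle\nabla f(0),\hat x^l-\hat x\rangle\big]\,d\nu\\&+\int\big[\langle\nabla f(X),x\rangle-\langle\nabla f(0),\hat x\rangle\big]\,(d\nu-dt).\end{aligned}$$
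The first integral is $\lesssim\Lambda\delta$ by (B.2). So is the second, by (C.2), (C.3) and $\|\nabla f(X)-\nabla f(0)\|\lesssim\Lambda$. The last bracket has supremum and Lipschitz constant $\lesssim\Lambda$, so (A.1) bounds its integral by $\lesssim\Lambda h$.

For $s<-T/2$, stability gives $\|\partial_sP_l\|+\|\Gamma_s\|\le Ce^{cs}$. Since $e^{-cT/2}\le\Lambda\delta$, we obtain
$$\mathbb E\int_{-\infty}^0\|\partial_sP_l-\Gamma_s-\hat\Gamma_s\|^2\,ds\lesssim\Lambda^2\delta^2.\tag{C.4}$$

*Step 3: cancellation.* We have $\partial_s\bar P_l=\frac12[(\partial_sP_l)(W)-(\partial_sP_l)(-W)]$, in which $\hat\Gamma$ cancels. The terms involving $\Gamma$ cancel between levels $l$ and $l-1$. The first claim follows from (C.4).

Similarly, the derivative of $\langle w,X^l_0\rangle$ in the direction $e$ is $2\langle w,x^l_0\rangle$. By (C.2), it is within $\lesssim(1+\Lambda)\delta$ of $2\langle w,x_0\rangle$, which does not depend on $l$. Early times are handled as before. This proves the second claim.

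At level $l_0$, we use that $\|\Gamma_s\|\le Ce^{cs}$ and that, for $s\in\mathcal I$, (C.2) places $\Gamma_s$ within $\lesssim\Lambda$ of a deterministic vector. The two variances are therefore $\lesssim\min(1,\Lambda^2)+\Lambda^2\delta^2$ and $\lesssim1$. The stated bounds follow from $2^{l_0}\le2(1+\Lambda^2)\lambda_0^{K_2}$, with $K_2$ now fixed. ∎

### C.2 Bias of a periodic sweep

**Proposition C.2.** *If $l\ge l_0$ and $2^l\ge N$, then*
$$\big\|\mathbb E[\bar P_l\mid\sigma]-\pi(f)\big\|_{L^2}\lesssim(1+\Lambda)\sqrt d\,\delta_l^2 .$$

*Proof.* By symmetry it suffices to treat $P_l$. Put $\epsilon=(1+\Lambda)\sqrt d\,\delta^2$, $\xi=Z^l-Z$ and $\mathsf e=\Delta[\nabla u_\cdot(X)]$. On $\mathcal I$, the process $\xi$ solves (B.1) with coefficient $H_t\,dt$ and forcing
$$-\mathsf e-\Delta[\nabla^2u_\cdot(X)]\,\xi^x+r_t\,\nu(dt),\qquad\|r_t\|\le\beta\|\xi_t\|^2 .$$
By (A.1), (B.2) and (B.3), the last two terms have norm $\lesssim\epsilon$.

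Let $G(t,s)$ be the block of the propagator that maps velocity at time $s$ to position at time $t$. For $t\in[-1,0]$, the state at time $-T/2$ and the forcing before time $t-T/4$ are damped by a factor $Ce^{-cT/4}\le C\delta$. Hence
$$\Big\|\xi^x_t+\int_{(t-T/4,t]}G(t,s)\,\mathsf e(ds)\Big\|\lesssim\epsilon .$$
Expand $f(X^l_t)$ to first order around $X_t$, and replace $\nu(dt)$ by $dt$ in the linear term. By (B.2) and (A.1), each operation has error $\lesssim\epsilon$. Up to such an error, $P_l$ therefore equals $\int_{[-1,0]}f(X_t)\,\nu(dt)-\mathcal R$, where
$$\mathcal R=\int_{-1}^0\int_{(t-T/4,t]}\langle\nabla f(X_t),G(t,s)\,\mathsf e(ds)\rangle\,dt .$$
The first term has conditional mean $\pi(f)$.

Because $X$ is stationary and independent of $\sigma$, the conditional mean of $\langle\nabla f(X_t),G(t,s)\nabla u_i(X_s)\rangle$ is a deterministic function $c_i(t-s)$. Let $\nu^{(i)}$ be the restriction of $\nu$ to the kicks that use term $i$. By Fubini's theorem,
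$$\mathbb E[\mathcal R\mid\sigma]=\sum_{i=1}^N\int_0^{T/4}c_i(r)\Big(\nu^{(i)}([-1-r,-r])-\frac1N\Big)\,dr .$$
Term $i$ recurs with period $Nh$, and $1/(Nh)$ is an integer. The bracket thus vanishes for almost every $r$. ∎

## Appendix D. Proofs of the upper bounds

**Proof of Theorem 3.1.** Put $B_l=\mathbb E[\bar P_l\mid\sigma]-\pi(f)$. For $l\ge L$ we have $\delta_l^2=N4^{-l}$. Since $Q^3\ge N^3+N^2d$, Proposition C.2 gives
$$\mathbb EB_l^2\lesssim\Lambda^2(N^3+N^2d)\,16^{-l}\le\frac{\Lambda^2}Q\,16^{-(l-L)}.$$
Let $S_\le$ be the part of (3.1) with $l\le L$. Given $\sigma$, its summands are independent and its mean is $\pi(f)+B_L$. By Proposition C.1, $\delta_l^2\le2^{-l}$ and $\lambda_L\le CL$,
$$\mathbb E(S_\le-\pi(f))^2=\sum_{l=l_0}^L2^{l-L}\,\mathbb E\operatorname{Var}(D_l\mid\sigma)+\mathbb EB_L^2\le CL^C\frac{\Lambda^2}Q .$$
For $l>L$, we have $\mathbb E[D_l\mid\sigma]=B_l-B_{l-1}$, and so $\mathbb ED_l^2\lesssim\Lambda^2Q^{-1}4^{-(l-L)}$. The $L^2$ norms of the remaining terms of (3.1) sum to at most
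$$C\Lambda Q^{-1/2}\sum_{l>L}\lambda_l^C\,2^{-(l-L)/4}\le CL^C\Lambda Q^{-1/2}.$$
The series therefore converges in $L^2$. Its mean is $\lim_l\mathbb E\bar P_l=\pi(f)$, and
$$\operatorname{Var}S(f)\le CL^C\frac d{NQ}.\tag{D.1}$$
The expected number of evaluations is at most $CN\log(2N)+C\sum_l2^lT_l\,\mathbb En_l\le CQL^2$.

Let $Q$ be the least power of two above $C'(N+N^{2/3}d^{1/3}+dn/N)\log^{C'}(4Ndn)$, with $C'$ large. Then $Q\ge2^{l_0}$, and (D.1) is at most $1/n$. Undoing the rescaling completes the proof. ∎

**Proof of Theorem 3.4.** For a random vector $Y$, let $\|Y\|_\diamond=\sup_{\|w\|=1}\|\langle w,Y\rangle\|_{L^2}$. The test functions satisfy $\|f(Y)-f(Y')\|_{L^2}\le\sqrt r\,\|Y-Y'\|_\diamond$. Let $\mu$ be the mean of $\pi$, and let $\mu_l=\mathbb E[X^l_0\mid\sigma]$.

We begin with a pilot run. Let $\hat\mu$ be the estimate of $\mu$ given by (3.1). For $l\le L$, let $\hat\mu_l$ be the sum over $l_0\le k\le l$ of the average of $2^{L-k}$ copies of $X^k_0-X^{k-1}_0$, using the same copies for all $l$.

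With fresh Brownian paths and the same $\sigma$, put $\tilde X^l=X^l_0-\hat\mu_l+\hat\mu$. Define $\tilde S(f)$ as the sum over $l_0\le l\le L$ of the average of $2^{L-l}$ copies of $f(\tilde X^l)-f(\tilde X^{l-1})$. The second term is omitted at $l=l_0$.

For $l>l_0$, the vector $\tilde X^l-\tilde X^{l-1}$ is a copy of $X^l_0-X^{l-1}_0$ minus an average of conditionally independent copies. By Proposition C.1, its squared $\diamond$-norm is $\lesssim(1+\Lambda)^22^{-l}$. The same proposition bounds the variance at level $l_0$. Given $\sigma$ and the pilot run, the variance of $\tilde S(f)$ therefore has expectation at most $CrL^C(1+\Lambda)^2/Q$.

The conditional mean of $\tilde S(f)$ is that of $f(\tilde X^L)$. Since $X^l_0\to X_0$ in $L^2$,
$$\tilde X^L-X_0=-\sum_{l>L}\big[(X^l_0-\mu_l)-(X^{l-1}_0-\mu_{l-1})\big]+(\mu_L-\hat\mu_L)+(\hat\mu-\mu).$$
By Proposition C.1 and (D.1), each of the three terms has $\diamond$-norm at most $CL^C(1+\Lambda)Q^{-1/2}$. The mean squared error is thus at most $CrL^C(1+d/N)/Q$. Choose $Q$ as before, with $(1+d/N)n$ in place of $dn/N$. ∎

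## Appendix E. Proofs of the lower bounds

The first proof follows the average-case method of Bakhvalov [2], which also underlies the bound for normalizing constants in [10]. The second tests the output against a hidden Gaussian field, as Zhou and Suzuki [22] do for a single potential.

Here we write $U_i(x)=N^{-1}u_i(\sqrt N x)$. The potential is admissible if the $u_i$ are minimized at $0$ and
$$\|\nabla^2u_i-I\|\le\tfrac12,\qquad\|\nabla^3u_i\|\le N^{-1/2}.\tag{E.1}$$

### E.1 A Gaussian field

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and write $\check y=y/\|y\|$. For $\tau\ge2$, let $\mathcal C_y=\{w:\langle w,\check y\rangle>\tau\}$ and $p=\gamma(\mathcal C_y)$.

Fix smooth functions $\theta,\zeta$ with values in $[0,1]$. Let $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Let $\zeta=1$ on $[\frac12,2]$ and $\zeta=0$ outside $[\frac14,4]$. Define
$$\varphi_y(w)=c_\tau\,\zeta(\|y\|^2/d)\,\theta\big(\tau(\langle w,\check y\rangle-\tau)\big),$$
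where $c_\tau\asymp p^{-1/2}$ is chosen so that $\|\varphi_y\|_{L^2(\gamma)}=\zeta(\|y\|^2/d)$. Let $\mathsf W$ be an isonormal Gaussian process on $L^2(\gamma)$, and let $\phi(y)=\mathsf W(\varphi_y)$.

**Lemma E.1.**

*(a) With probability at least $1-e^{-d}$, $\sup_y\|\nabla^j\phi(y)\|\le C\tau^7d^{(1-j)/2}$ for $0\le j\le3$.*

*(b) If $\|\check y-\check z\|\ge\frac12$, then $\|\varphi_y\mathbf 1_{\mathcal C_z}\|^2\le\eta:=Ce^{-\tau^2/40}$.*

*(c) Suppose that $\phi$ and $\nabla\phi$ are observed at $q$ adaptively chosen points $z_1,\dots,z_q$. This reveals $\mathsf W$ on a space $\mathcal V$ of dimension at most $q(d+1)$, whose elements are supported in $\bigcup_j\mathcal C_{z_j}$. Given the observations, $\mathsf W(g)$ is Gaussian with mean $\mathsf W(\Pi_{\mathcal V}g)$ and variance $\|g-\Pi_{\mathcal V}g\|^2$. The values of $\mathsf W$ on the Gram–Schmidt basis of $\mathcal V$ are successive independent standard Gaussians.*

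*Proof.* (a) Differentiate $\varphi_y(w)$ in $j$ unit directions, and let $\Pi$ project onto the span of $y$ and these directions. The derivative is at most
$$C_j\,c_\tau\mathbf 1_{\mathcal C_y}(w)\,\tau^j(1+\|\Pi w\|)^jd^{-j/2}.$$
Its $L^2(\gamma)$ norm is therefore at most $C_j(\tau^2/\sqrt d)^j$. In particular, $\phi$ has a smooth version.

For $j\le3$, consider the process $(\sqrt d/\tau^2)^j\partial_e^j\phi(y)$, indexed by $\|y\|\le2\sqrt d$ and $\|e\|=1$. It has bounded variance and covering numbers at most $(C\tau^2/\epsilon)^{2d}$. Dudley's inequality and Gaussian concentration bound its supremum by $C\tau\sqrt d$ with the stated probability.

(b) We have $\|\check y+\check z\|^2\le15/4$, and $\langle w,\check y+\check z\rangle>2\tau$ on $\mathcal C_y\cap\mathcal C_z$. This set thus has measure at most $e^{-8\tau^2/15}$, while $c_\tau^2\le C\tau e^{\tau^2/2}$.

(c) The observed functionals are $\varphi_{z_j}$ and its first derivatives. Each new Gram–Schmidt vector is determined by earlier observations and is orthogonal to the earlier vectors. The claims follow by induction from Gaussian conditioning. ∎

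In the proofs below we condition on the algorithm's random seed when using (c). An algorithm that we stop early returns $0$.

### E.2 Proof of Theorem 4.1

(i) Choose an index $i_*$ and a sign $s$ uniformly, and let $U_i(x)=\frac12\|x\|^2-sNx_1\mathbf 1\{i=i_*\}$. This potential is admissible, and $\pi(x_1)=s$. With probability at least $1/2$, the algorithm stops within $N/4$ evaluations without meeting $i_*$. This event, and the output on it, are independent of $s$. The claim follows.

(ii) We work in dimension $d+1$, which affects only the constants, and write $y_0$ for the coordinate to be estimated. Choose $\tau$ so that $p=1/(64Q)$. Then $4\le\tau^2\le C\log(2Q)$ and $d\ge C\tau^4$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $a=c\tau^{-7}\sqrt{d/N}$, take every $u_i$ equal to
$$u(y_0,y)=\tfrac12y_0^2+\tfrac12\|y\|^2+\chi(y_0/\sqrt d)\big(\tfrac12a^2\phi(y)^2-ay_0\phi(y)\big).$$
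On the event of Lemma E.1(a), the $j$th derivative of the last term is at most $Ca\tau^7d^{1-j/2}$ for $j\le3$, and $|a\phi|\le\sqrt d/2$. Thus (E.1) holds. The minimizer is $0$, because $\phi$ vanishes near the origin.

On $\{|y_0|\le\sqrt d\}$, the potential agrees with $\frac12\|y\|^2+\frac12(y_0-a\phi(y))^2$. Under the latter potential, $y_0$ has mean $a\gamma(\phi)$. Under both potentials, the conditional density of $y_0$ given $y$ is at most $Ce^{-(y_0-a\phi(y))^2/4}$. Therefore
$$|\pi(y_0)-a\gamma(\phi)|\le Ce^{-cd}.\tag{E.2}$$

Now $\gamma(\phi)=\mathsf W(\bar\varphi)$, where $\bar\varphi=\int\varphi_y\,\gamma(dy)$. Suppose that $\|w\|\ge(1-\tau^{-2})\sqrt d$, which holds on a set of $\gamma$-measure at least $3/4$. For $y\sim\gamma$, the event
$$\tau+\frac{10}\tau\le\langle y,\check w\rangle\le\tau+\frac{11}\tau,\qquad\sqrt{d/2}\le\|y\|\le(1+\tau^{-2})\sqrt d$$
has probability at least $cp$. On this event $\langle w,\check y\rangle\ge\tau+1/\tau$, so $\varphi_y(w)=c_\tau$. Hence $\bar\varphi(w)\ge c\sqrt p$.

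Stop the algorithm after $16Q$ evaluations. The half-spaces of its queries have total measure at most $1/4$. By Lemma E.1(c), $a\gamma(\phi)$ is conditionally Gaussian with variance at least $ca^2p$. With probability at least $1/2$, the output thus misses it by at least $ca\sqrt p$.

The probability that the potential is inadmissible or the algorithm is stopped early is at most $e^{-d}+1/16$. The error in (E.2) is negligible by the assumption on $d$. Some admissible potential therefore has mean squared error at least $ca^2p$. Dividing by $N$ returns to the original coordinates. ∎

### E.3 Proof of Theorem 4.2

Let $\tau=C_0\sqrt\ell$ with $C_0$ large, and let $K=\lfloor cd/(\tau^8\sqrt N)\rfloor$. The hypothesis ensures that $K\ge1$ and $d\ge C\ell^8$. Take independent copies $\phi_1,\dots,\phi_K$ of the field. For each $k$, let a group of $\lfloor N/K\rfloor$ terms be equal to
$$\tfrac12\|y\|^2-\frac N{\lfloor N/K\rfloor}\,\tau\phi_k(y),$$
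and let the remaining terms be $\frac12\|y\|^2$. Then $u=\frac12\|y\|^2-\tau\sum_k\phi_k$. By Lemma E.1(a), there is an event $\Omega$ of probability at least $1-Ke^{-d}$ on which (E.1) holds and $\sup_y\|\nabla u(y)-y\|\le\sqrt d/100$.

For points $y_1,\dots,y_n$, call a pair $(j,k)$ *high* if $\phi_k(y_j)\ge\tau/2$. Say that the points *pass* if they are nonzero, $\|\check y_j-\check y_{j'}\|\ge1$ for all $j\ne j'$, and at least $nK/2$ pairs are high.

*Independent draws pass.* On $\Omega$, the Gaussian transport and log-Sobolev inequalities give $\mathcal W_2(\pi,\gamma)\le\sqrt d/100$. Let $y,y'$ be independent draws from $\pi$. By concentration under strong log-concavity, with probability at least $1-Ce^{-cd}$ their norms lie in $[0.95\sqrt d,1.05\sqrt d]$ and $\|y-y'\|\ge1.3\sqrt d$. In that case $\|\check y-\check y'\|\ge1$.

Let $\mathbb E$ average over the fields and over $y,y'$. Put $F=\phi_k(y)-\tau$ and $\kappa(y,y')=\langle\varphi_y,\varphi_{y'}\rangle$. Gaussian integration by parts in $\phi_k$, applied to $\mathbb E[\phi_k(y)F]$, gives
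$$\mathbb EF^2=\mathbb E\,\kappa(y,y)+\tau\,\mathbb E\big[(\kappa(y,y)-1-\kappa(y,y'))\,F\big].$$
The term $\kappa(y,y')$ comes from differentiating the normalizing constant of $\pi$. By the preceding paragraph and Lemma E.1(b),
$$\mathbb E\big(\kappa(y,y)-1-\kappa(y,y')\big)^2\le\eta+Ce^{-cd}\le\tau^{-2}.$$
Thus $\mathbb EF^2\le1+(\mathbb EF^2)^{1/2}$, so $\mathbb EF^2\le4$. A given pair fails to be high with probability at most $16/\tau^2$. By Markov's inequality and a union bound, $n$ independent draws pass with probability at least $0.9$.

*A cheap algorithm does not pass.* Consider an algorithm that makes at most $q<nK/2$ evaluations. Say that it *visits* $(j,k)$ if it evaluates a term of group $k$ at some $z\ne0$ with $\|\check z-\check y_j\|<\frac12$. Let $\mathcal V_k$ be the space it has observed for field $k$.

If $(j,k)$ is not visited, Lemma E.1 gives $\|\Pi_{\mathcal V_k}\varphi_{y_j}\|\le\sqrt{q\eta}$. With probability at least $0.99$, the squares of all observed Gram–Schmidt coefficients sum to at most $100q(d+1)$. For every unvisited pair, the conditional mean of $\phi_k(y_j)$ is then at most
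$$10q\sqrt{(d+1)\eta}\le1,$$
by the choice of $C_0$. Its conditional variance is at most $1$. The probability that some unvisited pair is high is therefore at most
$$0.01+nKe^{-(\tau/2-1)^2/2}\le0.02 .$$
If the output directions are $1$-separated, each evaluation visits at most one pair. The output consequently passes with probability at most $0.02$.

*Conclusion.* For the algorithm in the theorem, the probability that $\Omega$ holds and the output passes is at least $0.9-0.25-Ke^{-d}\ge0.6$. Hence, with probability at least $1/2$, the potential is admissible and the algorithm makes at least $nK/2$ evaluations. Its cost is at least $nK/4$, which proves the theorem. ∎

## References

1. D. F. Anderson, D. J. Higham and Y. Sun. Multilevel Monte Carlo for stochastic differential equations with small noise. *SIAM J. Numer. Anal.*, 2016.
2. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
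3. J. Baker, P. Fearnhead, E. B. Fox and C. Nemeth. Control variates for stochastic gradient MCMC. *Stat. Comput.*, 2019.
4. J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
5. N. K. Chada, B. Leimkuhler, D. Paulin and P. A. Whalley. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.
6. F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
7. X. Cheng, N. S. Chatterji, P. L. Bartlett and M. I. Jordan. Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*, 2018.
8. R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.
9. R. Farell. How should parallel Langevin chains share noise? arXiv:2611.19784.
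10. R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.
11. M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer and K. C. Zygalakis. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. *Stat. Comput.*, 2020.
12. M. B. Giles, T. Nagapetyan, L. Szpruch, S. J. Vollmer and K. C. Zygalakis. Multilevel Monte Carlo for scalable Bayesian computations. arXiv:1609.06144.
13. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
14. L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.
15. K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
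16. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
17. D. Paulin, P. A. Whalley, N. K. Chada and B. Leimkuhler. Sampling from Bayesian neural network posteriors with symmetric minibatch splitting Langevin dynamics. *AISTATS*, 2025.
18. D. Piponi, M. D. Hoffman and P. Sountsov. Hamiltonian Monte Carlo swindles. *AISTATS*, 2020.
19. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
20. J. M. Sanz-Serna and K. C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. *J. Mach. Learn. Res.*, 2021.
21. H. Strathmann, D. Sejdinovic and M. Girolami. Unbiased Bayes for big data: paths of partial posteriors. arXiv:1501.03326.
22. H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
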